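\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\vspace{1.2mm}\noindent{\bf #1.}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\memorize}{\textsc{Memorize}}
\newcommand{\fair}{\textsc{FairMemorize}}

\title{Spaced Repetition of Dependent Items by Proportional Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One exercise usually makes a learner review several items, as a sentence does with its words. How should such exercises be scheduled? We observe that the \memorize{} rule of Tabibian et al.\ is the independent-item case of a proportional fairness rule, which solves one concave program in the current recall probabilities and never plans ahead. We prove that its expected cost, forgetting plus effort, is within a constant factor of the best adaptive choice of reviewing intensities. This holds for every memory model in which sufficiently more review never hurts and forgetting is never abrupt, when effort is a fixed weighted sum of $p$-th powers, $p>1$, of the intensities of exercises, or of sessions and topics. The constant is large, but it depends only on $p$ and on two parameters in the memory axioms. It does not depend on the number of items, the overlap between exercises, the horizon, or the times at which items enter and leave the course. For the exponential and power-law models in which failed tests weaken memory, a reweighted rule has a guarantee of the same kind under quadratic per-exercise effort, with a constant that depends only on single-item parameters. Finally, no online rule has a constant guarantee at $p=1$, and our dependence on $p$ as $p\to1$ is optimal among online rules up to a logarithmic factor.
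\end{abstract}

\section{Introduction}
\label{sec:introduction}

Memories fade with time and are strengthened by review~\cite{ebbinghaus}. Spaced repetition software exploits this by deciding when a learner should see each item again, and a growing literature treats that decision as an optimization problem~\cite{novikoff,reddy,tabibian,hunziker}. Tabibian et al.~\cite{tabibian} formulated it as the control of a marked temporal point process, with a quadratic price on the reviewing intensity. They arrived at a very simple rule, \memorize: review each item at a rate proportional to the probability that it has been forgotten.

That derivation treats items one at a time and is tied to two parametric memory models. In a real course, a sentence reviews all of its words, an algebra problem rehearses its prerequisites, and cards are studied in sessions. The control problem then no longer splits by item, and its state has a component for every item in the course. Tabibian et al.\ left open the cases of dependent items, grouped reviews, preferred study times and non-quadratic losses, as well as richer memory models.

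In this paper, we give one rule that covers these extensions, with approximation guarantees. Let $u$ be the vector of exercise intensities, $(Au)_i$ the resulting reviewing intensity of item $i$, and $m_i$ its recall probability. With quadratic loss and effort, the rule, which we call \fair, chooses
\[
u(t)\in\arg\max_{u\ge0}\ \sum_i (1-m_i(t))^2\log (Au)_i-\frac12\sum_e q_eu_e^2 .
\]
When $A$ is the identity, the solution is $u_i=q_i^{-1/2}(1-m_i)$, which is \memorize. We prove three results.
\begin{enumerate}
\item For every memory model that satisfies a monotonicity axiom and a growth axiom, \fair{} is within a constant factor of the best adaptive schedule of intensities (Theorem~\ref{thm:main}). The constant does not depend on $A$, the number of items or the horizon. This holds when effort is a sum of $p$-th powers, $p>1$, over exercises or over sessions and topics, with prices that vary over time by at most a bounded factor. If effort is charged on the total exercise intensity instead, the factor is polylogarithmic in the number of exercises.
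\item The models of~\cite{tabibian} violate the monotonicity axiom, since failed tests do not strengthen memory and may weaken it. For these models, with quadratic per-exercise effort, a change of weights again gives a factor that depends only on single-item parameters (Theorem~\ref{thm:lapses}).
\item The convex price on intensity is what makes such guarantees possible. With a linear price, no online rule has a constant factor. As $p\to1$, the best online factor is $1/(p-1)$ up to a logarithm (Theorem~\ref{thm:lower}).
\end{enumerate}
The proofs do not use a Hamilton--Jacobi--Bellman equation. Their main ingredient is a deterministic covering inequality for review histories (Lemma~\ref{lem:cover}). It compares any history with any competitor through the competitor's Hardy--Littlewood maximal function.

\xhdr{Further related work}
Hunziker et al.~\cite{hunziker} study greedy teaching of several concepts in discrete time. Their framework permits dependence, but their bounds involve instance-dependent submodularity and curvature coefficients, which they estimate for independent concepts. Upadhyay et al.~\cite{upadhyay} adapt the technique of~\cite{tabibian} to select independent items within sessions, and Schill~\cite{schill} describes a Whittle index policy for independent cards under a budget. Choffin et al.~\cite{das3h,choffin} model exercises that involve several skills and evaluate scheduling heuristics by simulation. Tripathi and Modiano~\cite{tripathi} obtain constant-factor policies for the average age of information when one update may refresh several sources. There the loss is linear in the age, and updates do not strengthen anything. We know of no earlier guarantee for dependent items that is uniform over the dependence structure and over a nonparametric class of memory models.

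Several of our tools come from online algorithms. Proportional fairness goes back to Nash, Eisenberg and Gale, and Kelly (see~\cite{kelly}). Im, Kulkarni and Munagala~\cite{im} showed its power for scheduling jobs under polyhedral constraints. Spending effort at the rate at which loss accrues is a standard device in speed scaling~\cite{bcp}, where Bansal, Kimbrel and Pruhs~\cite{bkp} also used the Hardy--Littlewood inequality to bound energy. The closest problem with linear prices is set cover with delay, for which Azar et al.~\cite{azar} give polylogarithmic upper bounds and rule out a constant ratio. In these problems a job or request disappears once served. In ours, the loss returns after each review and depends on the item's whole history.

\section{Problem Formulation}
\label{sec:formulation}

In this section, we describe how exercises generate reviews, define the class of memory models, and state the control problem.

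\xhdr{Modeling dependent items}
Let $\Ical$ and $\Ecal$ be finite sets of items and exercises, and let $T<\infty$ be the horizon. Item $i$ is introduced at time $s_i$ and is \emph{active} on $(s_i,T_i]\subset[0,T]$. These times are deterministic and arbitrary. A \emph{schedule} is a nonnegative predictable process $u(t)=(u_e(t))_{e\in\Ecal}$, and exercise $e$ occurs with intensity $u_e(t)$. A schedule may use the past of all items and private randomness.

Dependence is described by a matrix $A\in[0,1]^{\Ical\times\Ecal}$ with no zero row, and a number $\eta\in(0,1]$. When exercise $e$ occurs, each active item $i$ is reviewed with a conditional probability in $[\eta A_{ie},A_{ie}]$, and each review has an outcome, such as pass or fail. The joint law of the reviewed items and their outcomes is otherwise arbitrary. The basic case is $\eta=1$. Smaller values allow transfer to be uncertain or to depend on the state of other items. We write
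\[
v(t)=Au(t).
\]
While item $i$ is active, the counting process $N_i$ of its reviews has intensity between $\eta v_i(t)$ and $v_i(t)$.

\xhdr{Modeling human memory}
The \emph{history} $H$ of an item at time $t$ consists of the times and outcomes of its reviews strictly before $t$. An active item incurs loss at a rate $\ell_i(t)=f_i(t,H)\ge0$, where $f_i$ is bounded and measurable. An inactive item has $\ell_i(t)=0$. The standard choice is $\ell_i=(1-m_i)^2$, where $m_i$ is the recall probability.

Fix an item, let $t_0=s_i$, and let $t_1<t_2<\cdots$ be its review times. For $t\in(t_{k-1},t_k]$, the age of its $j$-th most recent exposure is $a_j(t)=t-t_{k-j}$ for $1\le j\le k$. We set $a_j(t)=\infty$ for $j>k$. The lag since the last exposure is $D=a_1(t)$. We write $N_H(s,t)$ for the number of reviews of $H$ in the open interval $(s,t)$.

\begin{definition}\label{def:regular}
Let $r\ge1$ be an integer and $K\ge1$. An item is \emph{$(r,K)$-regular} if the following hold on its active period.
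\begin{itemize}
\item[(R1)] If two histories at time $t$ satisfy $N_H(s,t)\ge rN_{H'}(s,t)$ for all $s\in[t_0,t)$, then $f(t,H)\le f(t,H')$.
\item[(R2)] Along any history, if $s<t$ and $a_j(t)\le3a_j(s)$ for all $j$, then $\ell(t)\le K\ell(s)$.
\end{itemize}
\end{definition}

Axiom (R1) says that $r$ times as much review in every recent window cannot hurt. Axiom (R2) says that tripling all ages raises the loss by at most a constant factor. No Markov property or functional form is assumed. With $\ell=(1-m)^2$, the following models are regular.
\begin{itemize}
\item[(i)] \emph{Arbitrary forgetting curves.} After $k$ reviews, $m=\varphi_k(D)$, where $\varphi_k(D)$ is convex and nonincreasing in $D$ and nondecreasing in $k$. Here $(r,K)=(1,9)$.
\item[(ii)] \emph{Half-life regression with helpful feedback}~\cite{settles,hunziker}. Here $m=e^{-nD}$ or $m=(1+\omega D)^{-n}$. Each review multiplies $n$ by a factor in $[1-\alpha,1-\alpha']$, where $0<\alpha'\le\alpha<1$. The factor may depend on the outcome and the item's history. We may take $r=\lceil\log(1-\alpha)/\log(1-\alpha')\rceil$ and $K=9$.
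\item[(iii)] \emph{A spacing effect.} Here $m=\varphi(D/S)$, with $\varphi$ convex and nonincreasing, and a review at lag $D$ adds $cD$ to the strength $S$, for a constant $c\ge0$. We have $(r,K)=(1,9)$.
\item[(iv)] \emph{ACT-R with a fixed decay exponent}~\cite{anderson}. The odds of recall are $c(\sum_j a_j^{-\delta})^{\zeta}$, with $c,\delta,\zeta>0$. We have $(r,K)=(1,9^{\delta\zeta})$.
\end{itemize}
To check (R1), note that its hypothesis makes every age in $H$ at most the corresponding age in $H'$, and gives $H$ at least $r$ times as many reviews. To check (R2) in (i)--(iii), note that the curve only improves along a history, and that a nonnegative concave function $x$ satisfies $x(3D)\le3x(D)$. In (iv), tripling the ages divides the odds by $3^{\delta\zeta}$. Replacing the loss by any positive multiple of $(1-m)^\gamma$, $\gamma>0$, only replaces $K$ by $K^{\gamma/2}$.

\xhdr{The spaced repetition problem}
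Let $p>1$. Let $\|\cdot\|_t$ be norms on $\RR^{\Ecal}$, measurable in $t$ and uniformly equivalent on $[0,T]$. The loss, effort and cost of a schedule are
\begin{equation}\label{eq:cost}
L=\EE\int_0^T\sum_i\ell_i(t)\,dt,\qquad C=\EE\int_0^T\|u(t)\|_t^p\,dt,\qquad J=L+C .
\end{equation}
We write $L_i$ for the contribution of item $i$ to $L$. With $A$ the identity, $\ell_i=(1-m_i)^2$ and $\|u\|^2=\sum_iq_iu_i^2$, the cost $J$ is twice the objective of~\cite{tabibian} with zero terminal penalty.\footnote{The derivation in~\cite{tabibian} takes a limit of value functions whose terminal penalty is fixed by the construction. We do not rely on it.} We consider three kinds of effort, with positive prices $q$.
\begin{itemize}
\item[(a)] \emph{Prices per exercise.} The matrix $A$ is arbitrary, and $\|u\|_t^p=\sum_eq_e(t)|u_e|^p$.
\item[(b)] \emph{Free grouping.} Every nonempty $S\subset\Ical$ is an exercise, with $A_{iS}=\mathbf 1\{i\in S\}$. For a family $\mathcal B$ of topics $B\subset\Ical$ that covers $\Ical$,
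\[
\|u\|_t^p=\sum_{B\in\mathcal B}q_B(t)\Big(\sum_{S:\,S\cap B\ne\emptyset}|u_S|\Big)^p .
\]
The topic $B=\Ical$ charges for starting a session, and $B=\{i\}$ charges for reviewing item $i$.
\item[(c)] \emph{Shared attention.} The matrix $A$ is arbitrary, and $\|u\|_t=\sum_eq_e|u_e|$.
\end{itemize}
Time-dependent prices express preferences for some study times over others.

\section{The \fair{} Algorithm}
\label{sec:method}

In this section, we define the rule and state its guarantee for regular items. We then specialize it to study sessions and extend it to models in which failed tests weaken memory. Throughout, a \emph{competitor} is any schedule $u^*$ with finite effort, and a star marks its quantities. It may know the memory models and all the times $s_i,T_i$ in advance.

\xhdr{The rule}
Given weights $w_i(t)\ge0$, \fair{} uses a measurable selection
\begin{equation}\label{eq:pf}
u(t)\in\arg\max_{u\ge0}\ \sum_{i:\,w_i(t)>0}w_i(t)\log(Au)_i-\frac1p\|u\|_t^p .
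\end{equation}
Unless stated otherwise, the weights are the current losses, $w_i(t)=\ell_i(t)$. The rule then needs only these losses, the matrix $A$ and the current prices. Define the price of a vector $z\ge0$ of item intensities by
\[
P_t(z)=\min\{\|u\|_t:\ u\ge0,\ Au\ge z\}.
\]
This function is convex and nondecreasing. The optimality conditions of Eq.~\ref{eq:pf} give the following lemma (proven in Appendix~\ref{app:market}). Here and below, terms with $w_i=0$ count as zero.

\begin{lemma}\label{lem:market}
A maximizer $u$ in Eq.~\ref{eq:pf} exists. With $v=Au$, it satisfies
\[
\|u\|_t^p=\sum_iw_i,\qquad\text{and}\qquad \sum_iw_i\frac{z_i}{v_i}\le\Big(\sum_iw_i\Big)^{1-1/p}P_t(z)\quad\text{for all }z\ge0 .
\]
\end{lemma}

In particular, bounded weights give a bound $\bar U$ on $\sum_eu_e(t)$. The process is then well defined and can be sampled by thinning~\cite{lewis}. We draw candidate times at rate $\bar U$, solve Eq.~\ref{eq:pf} at each of them, and present exercise $e$ with probability $u_e/\bar U$.

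\xhdr{Optimizing for regular memory models}
We extend functions and measures on $[0,T]$ by zero. The Hardy--Littlewood maximal functions of a function $z\ge0$ and of a measure $\nu$ are
\[
Mz(t)=\sup_{I\ni t}\frac1{|I|}\int_Iz(s)\,ds,\qquad M\nu(t)=\sup_{I\ni t}\frac{\nu(I)}{|I|},
\]
where $I$ ranges over closed intervals of positive length. On vectors, $M$ acts coordinatewise. The matrix $A$ and the prices enter our bound only through the least number $\Lambda$ such that
\begin{equation}\label{eq:lambda}
\int_0^TP_t(Mz(t))^p\,dt\le\Lambda^p\int_0^TP_t(z(t))^p\,dt\qquad\text{for all measurable }z:[0,T]\to\RR_+^{\Ical}.
\end{equation}
Classical inequalities bound this number (see Appendix~\ref{app:lambda}).

\begin{proposition}\label{pro:lambda}
For efforts (a) and (b), if every price satisfies $\sup_tq(t)\le R\inf_tq(t)$, then $\Lambda^p\le2R\,(p/(p-1))^p$. For effort (c), $\Lambda\le c_p\log(3|\Ecal|)$, where $c_p$ depends only on $p$.
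\end{proposition}

The difficulty is that two schedules produce different histories, and a review missed long ago may still affect the loss. The next lemma (proven in Appendix~\ref{app:cover}) controls this effect for every history that satisfies (R2).

\begin{lemma}\label{lem:cover}
Let $t_0<t_1<\dots<t_n$ be the introduction and review times of an item whose loss satisfies (R2), and let $\nu$ be a finite measure on $[0,T]$. Call an index $k\ge1$ \emph{behind} if $\nu((t_{k-j},t_k))\ge j$ for some $1\le j\le k$. Then
\[
\sum_{k\ \mathrm{behind}}\frac{\ell(t_k)}{M\nu(t_k)}\le6K\int_0^T\ell(t)\,dt .
\]
\end{lemma}

We apply the lemma with $\nu$ equal to $r$ times the competitor's counting measure. It shows that little loss can accrue while an item is behind the competitor and is also being reviewed at a rate far above $M\nu$. Lemma~\ref{lem:market} bounds the loss of the items reviewed more slowly than that, and (R1) handles the items that are not behind. This gives our main theorem (proven in Appendix~\ref{app:main}).

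\begin{theorem}\label{thm:main}
Suppose that all items are $(r,K)$-regular, and let $\Gamma=480\,rK\Lambda/\eta$. Then \fair{} has $C=L$, and for every competitor,
\begin{equation}\label{eq:master}
L\le L^*+\Gamma^{1/2}L^{1-\frac1{2p}}(C^*)^{\frac1{2p}}\qquad\text{and}\qquad J\le4p\,L^*+2\Gamma^pC^* .
\end{equation}
In particular, for efforts (a) and (b), its cost is at most the optimal cost times a constant that depends only on $p,r,K,\eta$ and $R$.

The same bounds hold with $\Gamma=3\Lambda/\eta$ if, in place of regularity, every item has loss $(1-m)^2$, where $m$ depends only on $t$ and the time of the last exposure, is nondecreasing in the latter, and is convex and nonincreasing in $t$.
\end{theorem}

We have not optimized the constants. For $p=2$, $R=\eta=r=1$ and $K=9$, our bound on the ratio is about $3\cdot10^8$. Under the hypothesis of the last sentence of the theorem, which covers model (iii), it is $144$. Eq.~\ref{eq:master} also shows that $L\le L^*/(1-\epsilon)$ against every competitor whose effort is at most $(\epsilon^2/\Gamma)^pC$, for $0<\epsilon<1$.

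Ignoring dependence, by contrast, can cost a power of the number of items. Take $d$ items with $m=e^{-t}$ until their first review and $m=1$ afterwards. Give each item a flashcard, add one exercise that reviews them all, and use unit prices, $p=2$ and $T=1$. Running \memorize{} on the flashcards costs $\Omega(d)$. Presenting the joint exercise at rate $d^{1/4}$ until it occurs costs at most $3d^{1/4}$.

\xhdr{Grouping items into sessions}
Consider effort (b) with $p=2$, a price $q_0$ on sessions and a price $q_i$ on item $i$, and let $\ell_i=(1-m_i)^2$. By Appendix~\ref{app:lambda}, $P_t(v)^2=q_0\max_iv_i^2+\sum_iq_iv_i^2$. For a given session rate $U$, the best item intensities in Eq.~\ref{eq:pf} are $v_i=\min\{U,(w_i/q_i)^{1/2}\}$. Differentiating in $U$ then gives, over the active items,
\[
v_i=\min\big\{U,\ q_i^{-1/2}(1-m_i)\big\},\qquad\text{where}\qquad q_0U^2=\sum_i\big[(1-m_i)^2-q_iU^2\big]_+ .
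\]
Sessions start at rate $U$. At each session we draw one uniform $\xi\in[0,1]$ and present the items with $v_i\ge\xi U$. Thus, for regular items, clipping \memorize{} at a common level chooses both the session times and their contents within a constant factor of the optimum.

\xhdr{Optimizing when failed tests weaken memory}
We now turn to the models of~\cite{tabibian}, in a somewhat more general form. An item follows an \emph{$(\alpha,\beta)$-lapse model}, with $0<\alpha\le1$ and $\beta\ge0$, if the following hold.
\begin{itemize}
\item Its loss is $(1-m)^2$, with $m=\exp(-n\,h(D))$. The function $h$ is concave, increasing and unbounded, and $0\le h(D)\le D$.
\item Given the past and the fact that the item is reviewed, the review is passed with probability $m$.
\item The forgetting rate $n$ starts at a given positive value. A pass multiplies it by a factor in $[0,1-\alpha]$, and a failure by a factor in $[0,1+\beta]$. The factors may depend on the item's history.
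\end{itemize}
The exponential curve has $h(D)=D$. The power-law curve $(1+\omega D)^{-n'}$ has $h(D)=\omega^{-1}\log(1+\omega D)$ and $n=\omega n'$.

In these models, a run of failures can make forgetting outpace any bounded intensity. We therefore give more weight to items with a high forgetting rate. For constant prices, let $Q_i=\min_eq_e/A_{ie}^2$, the price of reviewing item $i$ through its best single exercise. For active items, set
\begin{equation}\label{eq:guard}
w_i=(1-m_i)^2\,(1+GQ_in_i^2),\qquad\text{where}\quad \sqrt G=\frac8{\varepsilon^2}\log\frac2\varepsilon,\quad\varepsilon=\frac{\alpha}{2(1+\beta)^4}.
\end{equation}
Inactive items have weight zero. The following theorem is proven in Appendix~\ref{app:lapses}.

\begin{theorem}\label{thm:lapses}
Suppose that all items follow $(\alpha,\beta)$-lapse models, that $\eta=1$, and that the effort rate is $\sum_eq_eu_e^2$. Let $\kappa=\max_i n_i(s_i)\sqrt{Q_i}$. Then \fair{} with the weights in Eq.~\ref{eq:guard} is well defined, and for every $A$ and every competitor,
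\[
J\le\frac{32(1+G\kappa^2)}{\alpha}\,L^*+64\Big(\frac{3456(1+\beta)^4}{\alpha}\Big)^2C^* .
\]
\end{theorem}

The parameter $\kappa$ compares each item's initial forgetting rate with $Q_i^{-1/2}$, the highest rate at which \memorize{} would review that item alone. Adding exercises can only decrease it.

\section{Limits of Online Scheduling}
\label{sec:lower}

In this section, we show that the condition $p>1$ is necessary. Call a scheduler \emph{online} if it learns each withdrawal time $T_i$ only when that time passes. It may know everything else. \fair{} is online. For effort (a) with constant prices and fixed $r,K,\eta$, Theorem~\ref{thm:main} bounds its ratio by $O(1/(p-1))$ as $p\to1$. The next theorem (proven in Appendix~\ref{app:lower}) nearly matches this bound. It uses Eq.~\ref{eq:cost} also for $p=1$.

\begin{theorem}\label{thm:lower}
Let $k\ge3$ be an integer, and let $1\le p\le1+1/(k\log_2(2k))$. For every online scheduler, there is an instance with fewer than $2^{k+1}$ items, all $(1,9)$-regular, with $\eta=1$ and effort rate $\sum_eu_e^p$, on which its cost is at least $(k-2)/24$ times the optimal cost. Hence the online ratio is $\Omega(\log|\Ical|)$ for $p=1$, and its worst case over instances is
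\[
\Omega\Big(\frac1{(p-1)\log(1/(p-1))}\Big)\qquad\text{as }p\to1 .
\]
\end{theorem}

\section{Conclusions}
\label{sec:conclusions}

We have shown that \memorize{} is a special case of proportional fairness. For regular memory models and convex prices on exercises or topics, the general rule stays within a constant factor of the optimum, however many items there are and however the exercises overlap. Up to that constant, a scheduler needs to know only how likely each item is to be recalled now. A reweighted rule covers the lapse models of Tabibian et al.\ under quadratic prices on exercises.

Several questions remain open. Our constants are large, and we have not tested the rule on data. We do not know whether a different rule can remove the dependence on $\kappa$ in Theorem~\ref{thm:lapses}, or whether the logarithm for shared attention is necessary. Finally, our items interact only through shared reviews and shared effort. Interference, where studying one item damages another, is outside the model.

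\begin{thebibliography}{99}
\bibitem{alon} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor. The online set cover problem. \emph{SIAM J. Comput.}, 2009.
\bibitem{anderson} J.~R. Anderson and L.~J. Schooler. Reflections of the environment in memory. \emph{Psychological Science}, 1991.
\bibitem{azar} Y.~Azar, A.~Chiplunkar, S.~Kutten, and N.~Touitou. Set cover with delay: clairvoyance is not required. In \emph{ESA}, 2020. arXiv:1807.08543.
\bibitem{bcp} N.~Bansal, H.-L. Chan, and K.~Pruhs. Speed scaling with an arbitrary power function. In \emph{SODA}, 2009.
\bibitem{bkp} N.~Bansal, T.~Kimbrel, and K.~Pruhs. Speed scaling to manage energy and temperature. \emph{J. ACM}, 2007.
\bibitem{choffin} B.~Choffin, F.~Popineau, and Y.~Bourda. Extending adaptive spacing heuristics to multi-skill items. \emph{J. Educational Data Mining}, 2021.
\bibitem{das3h} B.~Choffin, F.~Popineau, Y.~Bourda, and J.-J. Vie. DAS3H: Modeling student learning and forgetting for optimally scheduling distributed practice of skills. In \emph{EDM}, 2019.
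\bibitem{ebbinghaus} H.~Ebbinghaus. \emph{\"Uber das Ged\"achtnis}. Duncker \& Humblot, 1885.
\bibitem{fs} C.~Fefferman and E.~M. Stein. Some maximal inequalities. \emph{Amer. J. Math.}, 1971.
\bibitem{grafakos} L.~Grafakos. \emph{Classical Fourier Analysis}, 3rd edition. Springer, 2014.
\bibitem{hl} G.~H. Hardy and J.~E. Littlewood. A maximal theorem with function-theoretic applications. \emph{Acta Math.}, 1930.
\bibitem{hunziker} A.~Hunziker, Y.~Chen, O.~Mac Aodha, M.~Gomez-Rodriguez, A.~Krause, P.~Perona, Y.~Yue, and A.~Singla. Teaching multiple concepts to a forgetful learner. In \emph{NeurIPS}, 2019. arXiv:1805.08322.
\bibitem{im} S.~Im, J.~Kulkarni, and K.~Munagala. Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints. \emph{J. ACM}, 2018.
\bibitem{kelly} F.~P. Kelly, A.~K. Maulloo, and D.~K.~H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{J. Oper. Res. Soc.}, 1998.
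\bibitem{lewis} P.~A.~W. Lewis and G.~S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. \emph{Naval Res. Logist. Quart.}, 1979.
\bibitem{novikoff} T.~P. Novikoff, J.~M. Kleinberg, and S.~H. Strogatz. Education of a model student. \emph{PNAS}, 2012.
\bibitem{reddy} S.~Reddy, I.~Labutov, S.~Banerjee, and T.~Joachims. Unbounded human learning: Optimal scheduling for spaced repetition. In \emph{KDD}, 2016.
\bibitem{schill} A.~Schill. Interpretable memory models for spaced repetition. arXiv:2610.10548, 2026.
\bibitem{settles} B.~Settles and B.~Meeder. A trainable spaced repetition model for language learning. In \emph{ACL}, 2016.
\bibitem{tabibian} B.~Tabibian, U.~Upadhyay, A.~De, A.~Zarezade, B.~Sch\"olkopf, and M.~Gomez-Rodriguez. Optimizing human learning. arXiv:1712.01856, 2017. Journal version: Enhancing human learning via spaced repetition optimization, \emph{PNAS}, 2019.
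\bibitem{tripathi} V.~Tripathi and E.~Modiano. Optimizing age of information with correlated sources. In \emph{MobiHoc}, 2022.
\bibitem{upadhyay} U.~Upadhyay, G.~Lancashire, C.~Moser, and M.~Gomez-Rodriguez. Large-scale randomized experiment reveals machine learning helps people learn and remember more effectively. arXiv:2010.04430, 2020.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:market}}\label{app:market}

If $w=0$, then $u=0$ and the claims are trivial. Otherwise, the objective is upper semicontinuous, is finite at the all-ones vector, and tends to $-\infty$ at infinity. So a maximizer $u$ exists, and $v_i>0$ whenever $w_i>0$. Differentiating along $(1+\epsilon)u$ at $\epsilon=0$ gives $\|u\|_t^p=\sum_iw_i$.

Let $u'\ge0$ satisfy $Au'\ge z$. For $\epsilon\ge0$, the objective at $u+\epsilon u'$ is at least
\[
\sum_iw_i\log(v_i+\epsilon z_i)-\frac1p\big(\|u\|_t+\epsilon\|u'\|_t\big)^p,
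\]
with equality at $\epsilon=0$. The right derivative of this expression at $0$ is therefore nonpositive, that is, $\sum_iw_iz_i/v_i\le\|u\|_t^{p-1}\|u'\|_t$. Minimizing over $u'$ finishes the proof. \qed

\medskip
We record a consequence that both upper bounds use. For a competitor, define the deterministic vector $\bar v(t)=\EE[Mv^*(t)]$, where $v^*=Au^*$. By Jensen's inequality and Eq.~\ref{eq:lambda}, $\int_0^TP_t(\bar v(t))^p\,dt\le\Lambda^pC^*$. Let $W=\EE\int_0^T\sum_iw_i\,dt$. Lemma~\ref{lem:market} and H\"older's inequality give
\begin{equation}\label{eq:Y}
C=W,\qquad Y:=\EE\int_0^T\sum_iw_i\frac{\bar v_i}{v_i}\,dt\le\Lambda W^{1-1/p}(C^*)^{1/p}.
\end{equation}
We write $W_i$ and $Y_i$ for the contributions of item $i$.

\section{Proof of Proposition~\ref{pro:lambda}}\label{app:lambda}

Each one-sided maximal operator has norm at most $p/(p-1)$ on $L^p(\RR)$~\cite{hl}, and $M$ is the maximum of the two. Hence, for a scalar function $x\ge0$ and a price $q$ as in the statement,
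\begin{equation}\label{eq:hl}
\int_0^Tq\,(Mx)^p\,dt\le2R\Big(\frac p{p-1}\Big)^p\int_0^Tq\,x^p\,dt .
\end{equation}

\emph{Effort (a).} Given $z$, choose a measurable $u(t)\ge0$ with $Au(t)\ge z(t)$ and $\|u(t)\|_t=P_t(z(t))$. Since $A\ge0$ and $M$ is sublinear, $Mz\le A(Mu)$. Thus $P_t(Mz)\le\|Mu\|_t$. Apply Eq.~\ref{eq:hl} to each $u_e$ and sum.

\emph{Effort (b).} If $u\ge0$ and $Au\ge z$, then $\sum_{S\cap B\neq\emptyset}u_S\ge\max_{i\in B}z_i$. Equality holds for all $B$ at once, with $Au=z$, when $u_S$ is the Lebesgue measure of $\{\lambda>0:\{i:z_i\ge\lambda\}=S\}$. So
\[
P_t(z)^p=\sum_Bq_B(t)\max_{i\in B}z_i^p .
\]
Now use $\max_{i\in B}Mz_i\le M(\max_{i\in B}z_i)$ and apply Eq.~\ref{eq:hl} for each $B$.

\emph{Effort (c).} We use the Fefferman--Stein inequality~\cite{fs} in the following quantitative form~\cite[Theorem 5.6.6]{grafakos}: for $1<p,s<\infty$, the coordinatewise operator $M$ has norm at most $c'_p(1+1/(s-1))$ on $L^p(\RR;\ell^s)$. Take $s=1+1/\log(3|\Ecal|)$, so that $\|x\|_s\le\|x\|_1\le3\|x\|_s$ on $\RR^{\Ecal}$. Choose $u$ as for effort (a), and apply the inequality to the vector $(q_eu_e)_e$. \qed

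\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

For indices $x<y$, let $\langle x,y\rangle=(t_y-t_x)/(y-x)$ be the mean gap between them. For $k\ge1$, let $\sigma_k=\max_{0\le x<k}\langle x,k\rangle$, let $b(k)$ be the smallest maximizer, and put $I_k=(t_{b(k)},t_k]$. This interval contains $k-b(k)$ reviews and has length $(k-b(k))\sigma_k$.

\xhdr{Step 1: the intervals are nested or disjoint}
Let $b=b(k)<k'<k$, and suppose that $b'=b(k')<b$. Since $\langle k',k\rangle\le\sigma_k=\langle b,k\rangle$, we have $\langle b,k'\rangle\ge\sigma_k$. Since $\langle b',k'\rangle\ge\langle b,k'\rangle$, we have $\langle b',b\rangle\ge\langle b,k'\rangle\ge\sigma_k$. Then $\langle b',k\rangle\ge\sigma_k$, which contradicts the choice of $b$. So $t_{k'}\in I_k$ implies $I_{k'}\subset I_k$.

\xhdr{Step 2: the loss is at least $\ell(t_k)/K$ on a third of $I_k$}
Write $b=b(k)$ and $\sigma=\sigma_k$. Consider a server that receives a job of length $\sigma/3$ at each of the times $t_b,\dots,t_{k-1}$, and works whenever it has work. It is busy for a total time $|I_k|/3$. Remove from $I_k$ the busy times and the first third of the interval. What remains has measure at least $|I_k|/3$.

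Let $s$ be a remaining point. We show that $a_j(t_k)\le3a_j(s)$ for every $j$. We may assume that $a_j(s)$ is finite. Let $x=s-a_j(s)$ be the $j$-th most recent exposure before $s$.
\begin{itemize}
\item If $x\ge t_b$, then $j$ jobs arrived in $[x,s)$, and the server is idle at $s$. Hence $a_j(s)\ge j\sigma/3$. Also $a_j(t_k)\le j\sigma$, by the definition of $\sigma$.
\item If $x<t_b$, then $a_j(t_k)\le t_k-x=|I_k|+(t_b-x)\le3(s-t_b)+(t_b-x)\le3a_j(s)$.
\end{itemize}
By (R2), $\ell(s)\ge\ell(t_k)/K$.

\xhdr{Step 3: one level at a time}
Fix $y>0$. Let $\mathcal K_y$ be the set of behind indices with $\ell(t_k)>y$, and let $F_y=\{s:\ell(s)>y/K\}$. For each $k\in\mathcal K_y$, fix $x(k)<k$ with $\nu((t_{x(k)},t_k))\ge k-x(k)$. Call $k$ \emph{long} if $x(k)\le b(k)$, and \emph{short} otherwise.

Within each of the two classes, consider the maximal intervals $I_k$. By Step~1, they are disjoint and contain all review times of the class. By Step~2, their total length is at most $3|F_y|$. We claim that the members $k'$ of the class with $t_{k'}$ in a maximal interval $I_k$ satisfy $\sum1/M\nu(t_{k'})\le|I_k|$.

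In the long class, the interval $[t_{x(k)},t_k]$ contains $I_k$, and its ratio of $\nu$-mass to length is at least $1/\langle x(k),k\rangle\ge1/\sigma_k$. So $M\nu\ge1/\sigma_k$ on $I_k$. Since $I_k$ contains $|I_k|/\sigma_k$ reviews, the claim follows.

In the short class, let $d$ members lie in $I_k$. Each such $k'$ has a window $(t_{x(k')},t_{k'}]\subset I_{k'}\subset I_k$ whose $\nu$-mass is at least the number of reviews in it. Select the window of the last member, then that of the last member not yet covered, and so on. The selected windows are disjoint and cover all $d$ members, so $\nu(I_k)\ge d$. Hence $M\nu\ge d/|I_k|$ on $I_k$, and the claim follows.

Adding the two classes gives $\sum_{k\in\mathcal K_y}1/M\nu(t_k)\le6|F_y|$. Integrating over $y>0$ proves the lemma, since $\int_0^\infty|F_y|\,dy=K\int_0^T\ell\,dt$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

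We first relate the competitor's realized reviews to its intensity.

\begin{lemma}\label{lem:weak}
For every item $i$, time $t$ and $\lambda>0$, we have $\PP(MN_i^*(t)>\lambda)\le20\,\bar v_i(t)/\lambda$.
\end{lemma}

\begin{proof}
Write $N=N_i^*$, $V=Mv_i^*(t)$ and $\delta=\EE V/\lambda$. By Markov's inequality, $\PP(V>\lambda/4)\le4\delta$. On any interval $I\ni t$, the compensator of $N$ increases by at most $|I|V$.

Almost surely, $N$ has no point at $t$. So if $MN(t)>\lambda$, some interval with endpoint $t$ and length $h$ contains more than $\lambda h$ points. Fix one side of $t$, and let $I^{(j)}$ be the interval on that side with endpoint $t$ and length $2^j/\lambda$.

If $\lambda h\le4$, then $N(I^{(2)})\ge1$, an event of probability at most $4\delta$. Otherwise $2^{j-1}<\lambda h\le2^j$ for some $j\ge3$, and $N(I^{(j)})>2^{j-1}$. On the event $V\le\lambda/4$, the compensated count on $I^{(j)}$ then exceeds $2^{j-2}$. This martingale increment has mean zero and variance equal to the expected compensator, which is at most $2^j\delta$. Chebyshev's inequality bounds the probability by $2^{4-j}\delta$, and these bounds sum to $4\delta$ over $j\ge3$. Counting both sides of $t$, the total is $4\delta+2(4\delta+4\delta)=20\delta$.
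\end{proof}

Run \fair{} and the competitor on independent copies of the learner. Since $w=\ell$, Eq.~\ref{eq:Y} gives $C=W=L<\infty$.

Fix an item $i$, and put $\nu=rN_i^*$ and $\mu=M\nu$. Let $\chi(t)=1$ if the item is active and $N_i((s,t))<\nu((s,t))$ for some $s\in[s_i,t)$, and let $\chi(t)=0$ otherwise. By (R1), $\ell_i\le\ell_i^*+\ell_i\chi$. Where $\chi=1$, we have $\mu>0$. So, for every $\theta>0$,
\begin{equation}\label{eq:split}
\ell_i\le\ell_i^*+\frac{\ell_i\chi}{\theta\mu}\,v_i+\ell_i\mathbf 1\{\mu>v_i/\theta\},
\end{equation}
where the middle term is zero if $\chi=0$.

To bound the middle term, condition on the competitor's whole path. By independence, this does not change the intensity of $N_i$, and it makes $\ell_i\chi/\mu$ predictable. Suppose that $\chi(t_k)=1$, with witness $s$, and put $j=N_i((s,t_k))+1$. Then $j\le k$ and $t_{k-j}\le s$. Since $\nu$ is integer valued, $\nu((t_{k-j},t_k))\ge j$, so $k$ is behind. Lemma~\ref{lem:cover} now gives
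\[
\eta\,\EE\int\frac{\ell_i\chi}{\mu}\,v_i\,dt\le\EE\int\frac{\ell_i\chi}{\mu}\,dN_i\le6KL_i .
\]

To bound the last term of Eq.~\ref{eq:split}, condition instead on the path of \fair. Since $v_i>0$ wherever $\ell_i>0$, Lemma~\ref{lem:weak} with $\lambda=v_i(t)/(r\theta)$ gives
\[
\EE\int\ell_i\mathbf 1\{\mu>v_i/\theta\}\,dt\le20r\theta\,Y_i .
\]

Summing over items and taking the infimum over $\theta$, we obtain
\[
L\le L^*+\inf_{\theta>0}\Big(\frac{6KL}{\eta\theta}+20r\theta Y\Big)=L^*+\big(480\,rKLY/\eta\big)^{1/2}.
\]
With Eq.~\ref{eq:Y}, this is the first inequality of Eq.~\ref{eq:master}. By the weighted arithmetic--geometric mean inequality,
\[
L^{1-\frac1{2p}}(\Gamma^pC^*)^{\frac1{2p}}\le\Big(1-\frac1{2p}\Big)L+\frac1{2p}\Gamma^pC^* .
\]
Hence $L\le2pL^*+\Gamma^pC^*$. Since $J=2L$, the second inequality follows.

It remains to prove the last sentence of the theorem. Let $D$ be the lag of item $i$ under \fair. Then $\ell_i(t)\le\ell_i^*(t)$ unless the competitor reviewed the item in $(t-D,t)$. Given the path of \fair, that event has probability at most $\min\{1,D\bar v_i\}\le(D\bar v_i)^{1/2}$. Between reviews, $1-m_i$ is concave and nonnegative, so $\ell_i(t_k)(t_k-t_{k-1})\le3\int_{t_{k-1}}^{t_k}\ell_i\,dt$. Therefore
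\[
\eta\,\EE\int\ell_iDv_i\,dt\le\EE\int\ell_iD\,dN_i\le3L_i .
\]
Writing $D\bar v_i=(Dv_i)(\bar v_i/v_i)$ and using the Cauchy--Schwarz inequality, we get $L\le L^*+(3LY/\eta)^{1/2}$. We conclude as before. \qed

\section{Proof of Theorem~\ref{thm:lapses}}\label{app:lapses}

The optimality condition for $u_e$ in Eq.~\ref{eq:pf} gives $q_eu_e\ge A_{ie}w_i/v_i$. Since $v_i\ge A_{ie}u_e$, we obtain $v_i^2\ge w_i/Q_i$. So, whatever the other items do, an active item satisfies
\begin{equation}\label{eq:floor}
v_i\ge\sqrt G\,n_i(1-m_i).
\end{equation}

Fix an item, drop its index from the processes, and measure time from its introduction. Cycle $k\ge0$ starts at $t_k$. It ends at the next review, in which case we call it \emph{complete}, or at the item's withdrawal. Let $n_k$ be the forgetting rate in cycle $k$, with $n_k=0$ if the cycle never starts. Let $\mathcal F_k$ be the past of the whole system up to and including $t_k$. Put $b=(1+\beta)^4$ and $\rho=1-\alpha/2$.

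\xhdr{Step 1: the forgetting rate contracts}
Consider a cycle with rate $n>0$, and let $D_0$ be the lag at which $1-m=\varepsilon/2$. Then $nD_0\ge nh(D_0)\ge\varepsilon/2$. Since $1-m$ is concave in the lag, the integral of the right side of Eq.~\ref{eq:floor} over lags in $[0,D_0]$ is at least
\[
\sqrt G\,nD_0\,\varepsilon/4\ge\sqrt G\,\varepsilon^2/8=\log(2/\varepsilon).
\]
So, given $\mathcal F_k$, the cycle lasts beyond $D_0$ with probability at most $\varepsilon/2$. A review at a smaller lag fails with probability at most $\varepsilon/2$. The cycle thus ends in a failure with probability at most $\varepsilon$, and
\begin{equation}\label{eq:drift}
\EE[n_{k+1}^d\mid\mathcal F_k]\le(1-\alpha+\varepsilon b)\,n_k^d=\rho\,n_k^d\qquad\text{for }d\in\{2,4\}.
\end{equation}
In particular, $Z=\sup_kn_k/n_0\ge1$ satisfies $\EE Z^4\le\sum_k\rho^k=2/\alpha$.

This argument applies to the process constructed up to a possible explosion time. It shows that the weights of all items, and hence the total intensity, are almost surely bounded. So there is no explosion, and $W_i<\infty$.

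\xhdr{Step 2: removing the saturation}
Let $y=nh(D)$ and $\hat w=y^2(1+GQn^2)$ while the item is active, so that $\hat w\ge w$. We claim that
\begin{equation}\label{eq:hat}
\EE\int\hat w\,dt\le64\,W_i .
\end{equation}
Consider a cycle with rate $n>0$, and let $D_1$ be the lag at which $y=1$, so that $nD_1\ge1$. Let $S(D)$ be the probability, given $\mathcal F_k$, that the cycle lasts beyond lag $D$. For $D\ge D_1$, Eq.~\ref{eq:floor} gives $v\ge1/D_1$, so $S(D)\le S(D_1)e^{-(D-D_1)/D_1}$. By concavity, $y\le D/D_1$ for $D\ge D_1$, and $y\ge D/D_1$ for $D\le D_1$. Therefore
\[
\int_{D_1}^\infty y^2S\,dD\le S(D_1)D_1\int_1^\infty x^2e^{1-x}\,dx=5S(D_1)D_1\le15\int_0^{D_1}y^2S\,dD .
\]
Since $y\le2(1-e^{-y})$ for $0\le y\le1$, it follows that $\int y^2S\,dD\le64\int(1-m)^2S\,dD$. Multiplying by $1+GQn^2$, taking expectations and summing over cycles proves Eq.~\ref{eq:hat}.

\xhdr{Step 3: little weight accrues while the intensity is far above $1/t$}
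We claim that
\begin{equation}\label{eq:hardy}
\EE\int w(t)\,t\,v(t)\,dt\le c_1W_i,\qquad\text{where }c_1=3456\,b/\alpha .
\end{equation}
In cycle $k$, we have $\hat w=\psi_kh(D)^2$, where $\psi_k=n_k^2+GQn_k^4$. Always $\psi_{k+1}\le b\psi_k$, and Eq.~\ref{eq:drift} gives $\EE[\psi_{k+1}\mid\mathcal F_k]\le\rho\psi_k$. Let $g_k$ be the length of cycle $k$ if it is complete, and zero otherwise. Put $X_k=\psi_kh(g_k)^2g_k$. By concavity of $h$, $X_k$ is at most three times the integral of $\hat w$ over the cycle. So $\EE\sum_kX_k\le192\,W_i$. Since $v$ is the intensity of $N$,
\[
\EE\int w\,t\,v\,dt\le\EE\int\hat w\,t\,dN=\EE\sum_k\sum_{j\le k}\psi_kh(g_k)^2g_j .
\]
The terms with $j=k$ are the $X_k$. For $j<k$, put $l=k-j$ and $\theta=\rho^{1/3}$. Either $g_j\le\theta^lg_k$, or $g_k<\theta^{-l}g_j$. In the second case, $h(g_k)\le\theta^{-l}h(g_j)$ by concavity. Hence
\[
\psi_kh(g_k)^2g_j\le\theta^lX_k+\theta^{-2l}\psi_kh(g_j)^2g_j .
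\]
The gap $g_j$ is $\mathcal F_{j+1}$-measurable, and $\EE[\psi_k\mid\mathcal F_{j+1}]\le\rho^{l-1}b\,\psi_j$. So the last term has expectation at most $(b/\rho)\theta^l\,\EE X_j$. Summing the geometric series gives
\[
\EE\int w\,t\,v\,dt\le\frac{1+b/\rho}{1-\theta}\,\EE\sum_kX_k .
\]
Eq.~\ref{eq:hardy} follows, since $1+b/\rho\le3b$ and $1-\theta\ge\alpha/6$.

\xhdr{Step 4: comparison with the competitor}
Let $\tau$ be the supremum of the times $t$ in the active period at which, with probability at least $1/2$, the competitor has not yet reviewed the item. Put $x_0(t)=1-e^{-n_0h(t)}$. Then $L_i^*\ge\frac12\int_0^\tau x_0^2\,dt$.

Under \fair, $D\le t$ and $n\le Zn_0$. So $1-m\le Zx_0(t)$ and $1+GQn^2\le(1+G\kappa^2)Z^2$. By Step~1,
\[
\EE\int_0^\tau w\,dt\le c_2L_i^*,\qquad\text{where }c_2=4(1+G\kappa^2)/\alpha .
\]
At an active time $t>\tau$, we have $1/2\le\EE N^*((0,t])\le t\,\bar v(t)$. Wherever $w>0$, it follows that
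\[
1\le\sqrt{2t\bar v}\le\frac{tv}{2c_1}+c_1\frac{\bar v}{v}.
\]
Multiply by $w$, integrate over $t>\tau$, and use Eq.~\ref{eq:hardy}. Together with the bound on $[0,\tau]$, this gives $W_i\le c_2L_i^*+W_i/2+c_1Y_i$. Summing over items and using Eq.~\ref{eq:Y},
\[
W\le2c_2L^*+2c_1\Lambda\sqrt{WC^*}\le2c_2L^*+\frac W2+2c_1^2\Lambda^2C^* .
\]
Proposition~\ref{pro:lambda} gives $\Lambda^2\le8$, so $W\le4c_2L^*+32c_1^2C^*$. Since $L\le W$ and $C=W$, we conclude that $J\le8c_2L^*+64c_1^2C^*$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We adapt the halving construction familiar from online set cover (see~\cite{alon}). The exercises are the binary strings of length $k$. The items are the nonempty binary strings of length at most $k$, and an exercise reviews exactly its active prefixes. The horizon is $T=k^k$, and all items are introduced at time $0$.

An item of length $j$ has $m(t)=e^{-n_jt}$, with $n_j=k^{-3j/2}$, until its first review, and $m=1$ afterwards. Its loss is $(1-m)^2$, and the outcomes of its reviews are independent Bernoulli variables with mean $m$. This is model (i) of Section~\ref{sec:formulation}, so the items are $(1,9)$-regular.

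Draw a string $\xi\in\{0,1\}^k$ uniformly. The prefixes of $\xi$ stay active until $T$. An item that first differs from $\xi$ in bit $j$ is withdrawn at time $k^{j-1}$. Thus an online scheduler learns bit $j$ only after time $k^{j-1}$.

\xhdr{The competitor}
For a given $\xi$, present exercise $\xi$ at intensity $1$ until it occurs. The effort is at most $1$. Since $1-m\le n_jt$, and a standard exponential variable has third moment $6$, the prefixes of $\xi$ incur expected loss at most $2\sum_jn_j^2\le2/(k^3-1)$. The items withdrawn at time $k^{j-1}$ incur at most
\[
\sum_{l\ge0}2^l\,k^{-3(j+l)}\,\frac{k^{3(j-1)}}3=\frac1{3(k^3-2)} .
\]
Summing over $j\le k$, the total cost is at most $2$.

\xhdr{The online scheduler}
Average over $\xi$ as well, assume that the effort is finite, and let $X$ be the number of exercises that occur. Say that the prefix of $\xi$ of length $j$ is reviewed \emph{on time} if it is reviewed by time $k^j$.

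Consider an exercise that occurs in $(k^{h-1},k^h]$ for some $h\ge1$, or in $[0,1]$ for $h=0$. It can be on time only for lengths $j\ge h$. The process up to time $k^h$ is independent of the bits of $\xi$ after the $h$-th. So, for $j>h$, the exercise matches the prefix of length $j$ with conditional probability at most $2^{h-j}$. The expected number of prefixes reviewed on time is therefore at most $2\EE X$.

For $t\le k^j$, we have $n_jt\le1$. A prefix that is not reviewed on time thus incurs loss at least $\int_0^{k^j}(n_jt/2)^2\,dt=1/12$. Hence
\[
L\ge(k-2\EE X)/12 .
\]
Finally, let $\delta=(2k)^{-k}=1/(|\Ecal|T)$. The assumption on $p$ gives $\delta^{p-1}\ge1/2$, so $x^p\ge(x-\delta)/2$ for all $x\ge0$. Summing over exercises and integrating gives $C\ge(\EE X-1)/2$. Therefore $L\ge(k-2-4C)/12$, and $J\ge L+C/3\ge(k-2)/12$. This holds on average over $\xi$, and so for at least one $\xi$. On that instance, the ratio to the optimal cost is at least $(k-2)/24$. \qed

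\end{document}
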